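# Loss Minimization with ℓ₁-Norm Constraint: The Best Sparsity Guarantee for Each Training Set, up to Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

With bounded features, a linear predictor of $\ell_1$ norm $B$ can be replaced by one with $O((\lambda B/\epsilon)^2)$ nonzero weights, at a cost of $\epsilon$ in a $\lambda$-Lipschitz loss. We determine what takes the place of this bound on a given training set. For a seminorm $p$, let $d(\gamma)$ be the largest size of a set of coordinates on which $p\ge\gamma\|\cdot\|_1$. We prove that every $w$ can be pruned to $O((d(\gamma)+1)\log(2/\eta))$ entries with $p$-error at most $(2+\eta)\gamma\|w\|_1$, keeping its signs and its $\ell_1$ norm. The factor 2 is sharp, and the pruning takes randomized polynomial time given an oracle for $p$. It follows that $d$ determines, up to universal constant factors in sparsity and in accuracy, the best guarantee that holds over all labels, convex Lipschitz losses and subsets of the features. For these losses we also approximate $d$, in the same sense, in polynomial time, and describe the training sets on which it is small.

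## 1 Outline of main results

Let $(x_1,y_1),\dots,(x_m,y_m)\in\mathbb R^n\times\mathbb R$ be a training set and let $L$ be a loss that is convex in its first argument. We look for sparse approximate solutions of

$$\min_w\ c(w)=\frac1m\sum_{i=1}^m L(\langle w,x_i\rangle,y_i)\quad\text{s.t.}\quad\|w\|_1\le B. \tag{1}$$

Shalev-Shwartz and Srebro [SS08] showed that $O((\lambda B/\epsilon)^2)$ features suffice for accuracy $\epsilon$ if $L$ is $\lambda$-Lipschitz and $\|x_i\|_\infty\le1$. This is tight for the worst training set. Other training sets need far fewer features, and we ask how many.

Call a set of features $\gamma$-independent if every $v$ supported on it satisfies $\frac1m\sum_i|\langle v,x_i\rangle|\ge\gamma\|v\|_1$. Let $d(\gamma)$ be the largest size of such a set. Throughout, $C$ and the constants in $O(\cdot)$ are universal. We prove the following.

- Let $s(\epsilon)$ be the least sparsity that suffices on $x_1,\dots,x_m$ for all labels, all convex $\lambda$-Lipschitz losses and all subsets of available features. Then (Thm. 2)
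$$\tfrac12\,d\Big(\frac{2\epsilon}{\lambda B}\Big)\ \le\ s(\epsilon)\ \le\ C\Big(d\Big(\frac{\epsilon}{3\lambda B}\Big)+1\Big).$$
- The upper bound comes from an approximate Carathéodory theorem that holds in every seminorm (Thm. 1). Its algorithm loses almost no accuracy. If every unit vector of $\ell_1$ can be pruned to $k$ entries with error $\epsilon$, keeping signs and norm, then the algorithm achieves error $(1+\eta)\epsilon$ with $O(k\eta^{-1}\log(2/\eta))$ entries (Cor. 1).
- If the unit $\ell_1$ ball can be encoded with error $\epsilon$ by $k$ bits, or continuously by $k$ real numbers, then it can be pruned to $O(k)$ entries with error $12\epsilon$ (Cor. 2).
- For Lipschitz losses, $d$ can be approximated in polynomial time, up to constant factors in its value and its argument. It is small exactly when the features are the sum of a low rank part, a part with small second moment under some weighting of the examples, and a part with small first moment (Thm. 3).

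Our benchmark is a worst case over the labels. Competing with the sparsest solution for one fixed labeling is intractable under standard assumptions [FKT15]. Unlike the greedy method of [SS08], our algorithm starts from a possibly dense solution of Eq. (1). We have not optimized the constants.

**Earlier work.** Carathéodory's theorem bounds sparsity in terms of the rank, and Maurey's sampling lemma [Pis81] bounds it in terms of the type of the norm. Bruck [Bru81] proved a qualitative ancestor of Thm. 1: a Banach space admits dimension-free convex approximation if and only if it does not contain $\ell_1^k$ uniformly. Our $d$ is a fat-shattering dimension, akin to the $\gamma$-VC dimension of [AGHM23]. Uniform convergence [ABCH97, MV03] therefore bounds sparsity in terms of $d$, but with an extra factor of order $1/\gamma^2$ for features of unit norm.

The closest quantitative results use discrepancy [DNTT18, RR22]. Reis and Rothvoss bound the error by a series of vector balancing constants, with one term for each halving of the support. Cor. 3 replaces the series by a single term. Greedy approximation with unrestricted coefficients attains the entropy numbers of the convex hull in Hilbert space [LS24]. The Banach space bound of [Li24] has an extra factor that grows with the sparsity; see [CGA26] for improvements in some $L_r$ spaces. Cor. 2 has no such factor in any norm, although it does not concern a greedy method.

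## 2 Problem Setting

Fix a seminorm $p$ on $\mathbb R^n$. The cases needed for Eq. (1) are

$$p_1(v)=\frac1m\sum_i|\langle v,x_i\rangle|,\qquad p_2(v)=\Big(\frac1m\sum_i\langle v,x_i\rangle^2\Big)^{1/2}.$$

One may also take $\max_i|\langle v,x_i\rangle|$, which controls margins, or $\|\sum_jv_ja_j\|$ for any vectors $a_j$ of a normed space.

**Definition 1** *For $\gamma>0$, a set $S\subseteq[n]$ is $\gamma$-independent if $p(v)\ge\gamma\|v\|_1$ for all $v$ supported on $S$. The $\ell_1$-rank $d(\gamma)$ is the largest size of a $\gamma$-independent set.*

**Definition 2** *A vector $u$ is a reweighting of $w$ if $\|u\|_1=\|w\|_1$ and $u_jw_j>0$ whenever $u_j\ne0$.*

For $p_1$ and $p_2$, the $\ell_1$-rank is at most the rank of the data. If $\|x_i\|_\infty\le1$, a random sign vector $v$ on $S$ has $\mathbb E\,p_1(v)^2\le\mathbb E\,p_2(v)^2\le|S|$, so $d(\gamma)\le1/\gamma^2$. Our bounds thus contain, up to constants, both Carathéodory's bound and the sparsity bounds of [SS08].

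Let $Q=\{q:\langle q,v\rangle\le p(v)\text{ for all }v\}$. This set is compact and convex, and $p(v)=\max_{q\in Q}\langle q,v\rangle$. Put
$$F=\{q+b\mathbf 1:\ q\in Q,\ b\in\mathbb R\}.$$
We write $\Delta$ for the probability simplex in $\mathbb R^n$ and $\Delta(U)$ for its vectors supported on $U$.

To sparsify $w\neq0$ we may delete its zero coordinates, flip the signs of its negative coordinates, and divide by $\|w\|_1$. None of this increases $d$. We may therefore assume that $w\in\Delta$ and that every point of $\Delta$ is a reweighting of $w$.

Sec. 3 gives the algorithm. Sec. 4 gives the lower bounds and the consequences for Eq. (1). Sec. 5 studies $d$ for $p=p_1$. The classical results we use are stated in the appendix.

## 3 A sampling and pruning algorithm

A natural plan is to remove a constant fraction of the support again and again. Each removal costs $O(\gamma)$, so this gives an error bound of order $\gamma\log(n/d)$. We avoid the logarithm by first concentrating the weights. Step 1 of Fig. 1 repeatedly moves a twentieth of the remaining mass onto a small random sample, paying $2\gamma$ per unit of mass moved. The result may still be dense, but its weights decay geometrically. Step 2 then removes light coordinates, paying in proportion to their mass.

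> INPUT: Seminorm $p$; $w\in\Delta$; scale $\gamma$; $\eta\in(0,1]$; integer $k$
>
> ASSUMPTION: $k\ge d(\gamma)+1$ (if $d(\gamma)$ is unknown, see the proof of Thm. 1)
>
> INITIALIZE: $\alpha=\frac1{20}$, $N=64k$, $T=\lceil n/N\rceil$, $t_0=\lceil20\ln(1120/\eta)\rceil$, $\mu_0=w$
>
> STEP 1: FOR $t=1,\dots,T$
> - Draw $N$ independent indices from $\mu_{t-1}$, and let $U$ be the set drawn.
> - Let $(\nu_t,\mu_t)$ minimize $p(\alpha\nu+(1-\alpha)\mu-\mu_{t-1})$ over $(\nu,\mu)\in\Delta(U)\times\Delta$.
> - If the minimum exceeds $2\alpha\gamma$, draw again.
>
> Set $z=\sum_{t=1}^T\alpha(1-\alpha)^{t-1}\nu_t+(1-\alpha)^T\mu_T$.
>
> STEP 2: WHILE $\|z\|_0>2Nt_0$
> - Let $V$ index the $\lceil\|z\|_0/2\rceil$ smallest nonzero entries of $z$. Draw a uniform $\sigma\in\{\pm1\}^V$.
> - Let $v$ maximize $\langle\sigma,v\rangle-\frac{p(v)}{2\gamma}$ over $P=\{v\in\mathbb R^V:\ |v_j|\le z_j,\ \sum_jv_j=0\}$.
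> - If $|v_j|=z_j$ for fewer than $|V|/10$ indices in $V$, draw again. Otherwise replace $z$ by the sparser of $z\pm v$.
>
> OUTPUT: $z$

Figure 1: Sparsification in an arbitrary seminorm.

**Theorem 1** *Let $p$ be a seminorm on $\mathbb R^n$, $\gamma>0$ and $\eta\in(0,1]$. Every $w\in\mathbb R^n$ has a reweighting $u$ with*
$$p(u-w)\le(2+\eta)\,\gamma\,\|w\|_1\qquad\text{and}\qquad\|u\|_0\le C\,(d(\gamma)+1)\log(2/\eta).$$
*Given an evaluation oracle for $p$, such a $u$ can be found with probability $1-\delta$, without knowing $d(\gamma)$. The time is polynomial in the input length, $\log(1/\delta)$ and $\log(2+R/(\eta\gamma))$, where $R=\max_jp(e_j)$.*

Write $d=d(\gamma)$. Both steps are analyzed by showing that a failure would let $F$ fit random signs. Our first lemma shows that this is unlikely. Extracting $\ell_1$ subsets with the Sauer–Shelah lemma is a classical idea; see [Elt83].

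**Lemma 1** *Let $j_1,\dots,j_h\in[n]$, with repetitions allowed and $h\ge64(d+1)$. Call $\sigma\in\{\pm1\}^h$ fitted if some $f\in F$ satisfies $\sigma_if_{j_i}\ge\gamma$ for all but at most $h/10$ indices $i$. A uniform $\sigma$ is fitted with probability at most $2^{-h/5}$.*

**Proof** For $I\subseteq[h]$, let $\mathcal S_I$ consist of those $\tau\in\{\pm1\}^I$ for which some $f\in F$ has $\tau_if_{j_i}\ge\gamma$ for all $i\in I$. We claim that $\mathcal S_I$ shatters no set $J$ of size $2d+2$.

Suppose it does. The coordinates $j_i$, $i\in J$, are distinct, since any two can receive opposite signs. Split them into two sets of size $d+1$. Neither is $\gamma$-independent, so they support vectors $v',v''$ with $p(v')<\gamma\|v'\|_1$ and $p(v'')<\gamma\|v''\|_1$. Some nontrivial linear combination $v$ of these has $\sum_jv_j=0$. As the supports are disjoint, $p(v)<\gamma\|v\|_1$. Now take $f=q+b\mathbf1\in F$ that realizes the signs of $v$. Then
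$$p(v)\ge\langle q,v\rangle=\langle f,v\rangle\ge\gamma\|v\|_1,$$
a contradiction.

Since $2d+1\le h/32$, Lemma 7 gives $|\mathcal S_I|\le2^{0.21h}$. A fitted $\sigma$ is specified by a set $I$ whose complement has size at most $h/10$, its signs outside $I$, and an element of $\mathcal S_I$. There are at most $2^{0.47h}\,2^{0.1h}\,2^{0.21h}\le2^{0.8h}$ choices. □

The next lemma is the heart of the argument. Allowing the unsampled mass $\mu$ to move makes the dual certificate nonnegative. Markov's inequality then applies, however large the features are. The proof ends with the double sampling argument of [VC71].

**Lemma 2** *If $k\ge d+1$, each draw in Step 1 is accepted with probability at least $1/2$.*

**Proof** Write $\bar\mu=\mu_{t-1}$, and suppose that the sample $j_1,\dots,j_N$ is rejected. By the minimax theorem, some $q\in Q$ satisfies
$$\alpha\min_{j\in U}q_j+(1-\alpha)\min_{j\in[n]}q_j-\langle q,\bar\mu\rangle>2\alpha\gamma.$$
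Let $g=q-(\min_jq_j)\mathbf1\ge0$ and $a=\langle g,\bar\mu\rangle/\alpha$. The inequality says that $g>a+2\gamma$ on $U$. By Markov's inequality, $\bar\mu\{j:g_j>a\}\le\alpha$; this also holds if $a=0$. Hence $f=g-(a+\gamma)\mathbf1\in F$ satisfies
$$f\ge\gamma\text{ on }U,\qquad\bar\mu\{j:f_j>-\gamma\}\le\tfrac1{20}.$$

Draw an independent second sample $j'_1,\dots,j'_N$ from $\bar\mu$. Let $\mathcal E$ be the event that some $f\in F$ has $f_{j_i}\ge\gamma$ for all $i$, and $f_{j'_i}\le-\gamma$ for all but at most $N/10$ indices $i$. Given a rejected first sample, the $f$ above has at most $N/20$ exceptions in expectation. So $\Pr[\mathcal E]\ge\frac12\Pr[\text{rejection}]$.

The two samples can also be generated by drawing independent pairs $(l_i,l'_i)$ from $\bar\mu\times\bar\mu$ and uniform signs $\sigma_i$. Set $(j_i,j'_i)=(l_i,l'_i)$ if $\sigma_i=1$, and swap the pair otherwise. On $\mathcal E$, the vector $\sigma$ is fitted with respect to $l_1,\dots,l_N$. By Lemma 1, $\Pr[\text{rejection}]\le2\cdot2^{-N/5}\le\frac12$. □

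Step 2 finds a partial coloring by optimizing in a random direction, as in [ES18].

**Lemma 3** *In Step 2, $z\pm v\in\Delta$ and $p(v)\le2\gamma\sum_{j\in V}z_j$. If $k\ge d+1$, each draw is accepted with probability at least $1/2$.*

**Proof** The first claim follows from $v\in P$. Let $\psi$ be the objective and $\psi^\star$ its maximum. Since $\psi(v)\ge\psi(0)=0$, we have $p(v)/(2\gamma)\le\langle\sigma,v\rangle\le\sum_{j\in V}z_j$.

By the minimax theorem, there is $q\in Q$ with $\psi^\star=\max_{v'\in P}\langle\sigma-q/(2\gamma),v'\rangle$. Apply linear programming duality to the constraint $\sum_jv'_j=0$. This gives $f=q+b\mathbf1\in F$ such that
$$\psi^\star=\sum_{j\in V}|r_j|z_j,\qquad\text{where } r_j=\sigma_j-\frac{f_j}{2\gamma}.$$
Every $v'\in P$ has $\psi(v')\le\langle r,v'\rangle$, and so
$$\psi^\star-\psi(v')\ \ge\ \sum_{j\in V}|r_j|\,(z_j-|v'_j|). \tag{2}$$
In particular, the maximizer has $|v_j|=z_j$ whenever $r_j\ne0$.

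If $|r_j|\le\frac12$ then $\sigma_jf_j\ge\gamma$. Thus, unless $\sigma$ is fitted, more than $|V|/10$ indices have $|r_j|>\frac12$, and the draw is accepted. Lemma 1 applies because $|V|\ge N$. □

**Proof [of Thm. 1]** We first bound the error of any completed run, whatever the value of $k$.

Let $z^0$ be the vector formed at the end of Step 1. Telescoping gives
$$z^0-w=\sum_{t=1}^T(1-\alpha)^{t-1}\big(\alpha\nu_t+(1-\alpha)\mu_t-\mu_{t-1}\big),$$
so $p(z^0-w)\le2\gamma$.

Let $\mathrm{tail}_z(\ell)$ be the mass of $z$ outside its $\ell$ largest entries. For $t\le T$, the supports of $\nu_1,\dots,\nu_t$ contain at most $tN$ coordinates and carry mass at least $1-(1-\alpha)^t$ in $z^0$. As $TN\ge n$,
$$\mathrm{tail}_{z^0}(\ell)\le(1-\alpha)^{\lfloor\ell/N\rfloor}\quad\text{for all }\ell. \tag{3}$$

Consider an iteration of Step 2 that starts with $\|z\|_0=s$. It preserves the total mass and leaves the $\lfloor s/2\rfloor$ largest entries untouched. It therefore does not increase $\mathrm{tail}_z(\ell)$ for any $\ell\le\lfloor s/2\rfloor$. All earlier iterations had larger supports, so Eq. (3) yields
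$$\sum_{j\in V}z_j=\mathrm{tail}_z(\lfloor s/2\rfloor)\le(1-\alpha)^t,\qquad\text{where } t=\lfloor s/(2N)\rfloor\ge t_0.$$
Each coordinate with $|v_j|=z_j$ vanishes in one of $z\pm v$. The iteration thus removes at least $|V|/20\ge s/40$ coordinates. Since $(39/40)^{28}<\frac12$, at most 28 iterations share a value of $t$. By Lemma 3, the total error of Step 2 is at most
$$2\gamma\cdot28\sum_{t\ge t_0}(1-\alpha)^t=1120\,\gamma\,(1-\alpha)^{t_0}\le\eta\gamma.$$
The output has error at most $(2+\eta)\gamma$ and at most $128kt_0$ nonzero entries.

When $d$ is unknown, try $k=1,2,4,\dots$, and return $w$ itself once $128kt_0\ge n$. Abandon a value of $k$ after $\lceil\log_2(2n/\delta)\rceil$ consecutive rejections. A run has at most $2n$ iterations. By Lemmas 2 and 3, the first run with $k\ge d+1$ is completed with probability at least $1-\delta$, and it has $k\le2(d+1)$. This proves existence, and the procedure solves polynomially many convex programs. The appendix shows that approximate solutions to these programs suffice. □

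## 4 Matching lower bounds and guarantees for loss minimization

An independent set is itself an obstruction to sparsity.

**Lemma 4** *Let $S$ be $\gamma$-independent, of size $d\ge1$, and let $w$ be the uniform probability vector on $S$. If $u$ is supported on $S$ and $\|u\|_0\le k$, then $p(u-w)\ge\gamma(1-k/d)$. If also $\|u\|_1=1$, then $p(u-w)\ge2\gamma(1-k/d)$.*

**Proof** The coordinates outside the support of $u$ contribute at least $1-k/d$ to $\|u-w\|_1$. Those inside contribute at least $\|u\|_1-k/d$. □

Take $p=\gamma'\|\cdot\|_1$ with $\gamma'$ slightly below $\gamma$, so that $d(\gamma)=0$, and let $n$ be large. Lemma 4 at scale $\gamma'$ then shows that the factor 2 in Thm. 1 cannot be reduced.

We return to Eq. (1). Fix $x_1,\dots,x_m$, the bound $B$ and a family of losses. Let $s(\epsilon)$ be the least $k$ with the following property. For all labels, every loss in the family and every $S\subseteq[n]$, some $u$ supported on $S$ has $\|u\|_0\le k$, $\|u\|_1\le B$ and
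$$c(u)\le\epsilon+\min\{c(w):\ \|w\|_1\le B,\ \mathrm{supp}(w)\subseteq S\}.$$

**Theorem 2** *Consider either of the following families.*

- *Convex $\lambda$-Lipschitz losses, with $p=p_1$ and $\gamma_0=\epsilon/(\lambda B)$.*
- *Convex losses with $\beta$-Lipschitz derivative, with $p=p_2$ and $\gamma_0=\sqrt{2\epsilon/\beta}\,/B$.*

*Then for all $x_1,\dots,x_m$,*
$$\tfrac12\,d(2\gamma_0)\ \le\ s(\epsilon)\ \le\ C\,(d(\gamma_0/3)+1).$$
*The lower bound holds even without the constraint $\|u\|_1\le B$.*

**Proof** Let $w^\star$ be a minimizer over the features in $S$. Thm. 1 with $\gamma=\gamma_0/3$ and $\eta=\frac12$ gives a reweighting $u$ of the stated sparsity with $p(u-w^\star)\le\frac56\gamma_0B$.

In the first case, $c(u)-c(w^\star)\le\lambda p_1(u-w^\star)\le\frac56\epsilon$. An $\epsilon/6$-accurate minimizer could therefore replace $w^\star$.

In the second case, let $\theta$ be $\nabla c(w^\star)$ restricted to $S$. Optimality gives $\langle\theta,w^\star\rangle=-B\|\theta\|_\infty$. Hence $\theta_j=-\|\theta\|_\infty\,\mathrm{sign}(w^\star_j)$ on the support of $w^\star$, and every reweighting satisfies $\langle\theta,u-w^\star\rangle=0$. So $c(u)-c(w^\star)\le\frac\beta2p_2(u-w^\star)^2\le\epsilon$.

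For the lower bound, assume $d(2\gamma_0)\ge1$ and let $S$ be a largest $2\gamma_0$-independent set. Let $w$ be $B$ times the uniform probability vector on $S$, and put $y_i=\langle w,x_i\rangle$. Use the loss $\lambda|a-y|$ or $\frac\beta2(a-y)^2$. The optimum is zero, and $c(u)\le\epsilon$ means that $p(u-w)\le\gamma_0B$. Lemma 4 then forces $\|u\|_0\ge|S|/2$. □

The lower bound restricts the available features. The next lemma shows that removing this restriction changes the answer by at most a logarithmic factor. Its proof uses the parametrization of Hobby and Rice [HR65].

**Lemma 5** *Let $\epsilon>0$ and $1\le k\le n$. Suppose that every $w$ with $\|w\|_1\le1$ is within $p$-distance $\epsilon$ of a $k$-sparse vector of $\mathbb R^n$. Then $d(20\epsilon)\le20k\log_2(en/k)$.*

**Proof** Suppose $S$ is $20\epsilon$-independent and has size $s>20k\log_2(en/k)$. For each $\sigma\in\{\pm1\}^S$, choose a $k$-sparse $u_\sigma$ with $p(\sigma/s-u_\sigma)\le\epsilon$. Since $\binom nk\le2^{s/2}$, at least $2^{s/2}$ sign vectors have $u_\sigma$ supported on one common set $U$ of size $k$. By Lemma 7 they shatter a set $J$ of size $r>s/10$.

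For $\tau\in\{\pm1\}^J$, let $\sigma(\tau)$ be one of these sign vectors that extends $\tau$. Put
$$v(\tau)=\frac{\sigma(\tau)-\sigma(-\tau)}{2s},\qquad u(\tau)=\frac{u_{\sigma(\tau)}-u_{\sigma(-\tau)}}2.$$
Extend both maps multilinearly to $[-1,1]^J$. They are odd and continuous, $u(\tau)\in\mathbb R^U$, and $v(\tau)$ equals $\tau/s$ on $J$. By convexity, $p(v(\tau)-u(\tau))\le\epsilon$.

Identify $J$ with $[r]$. Given $\xi\in\mathbb R^{k+1}$ with $\|\xi\|_1=1$, cut $[0,r]$ into consecutive intervals of lengths $r|\xi_i|$, and give them the values $\mathrm{sign}(\xi_i)$. Let $\tau_j(\xi)$ be the integral of this function over $[j-1,j]$. The map $\tau(\xi)$ is odd and continuous, and at least $r-k$ of its coordinates are $\pm1$. By the Borsuk–Ulam theorem, $u(\tau(\xi))=0$ for some $\xi$. At that point,
$$\epsilon\ge p\big(v(\tau(\xi))\big)\ge20\epsilon\,(r-k)/s>\epsilon,$$
a contradiction. □

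Consequently, suppose that $k$ features, chosen freely and with arbitrary weights, reach accuracy $\epsilon$ in Eq. (1) for the loss $\lambda|a-y|$ and all labels. Then $s(60\epsilon)=O(k\log(en/k))$ for the whole Lipschitz family.

The remaining consequences hold for every seminorm. In each of them $k\ge1$.

**Corollary 1** *Let $\epsilon>0$ and $\eta\in(0,1]$. Suppose that every $w$ with $\|w\|_1=1$ has a $k$-sparse reweighting within $p$-distance $\epsilon$. Given such a $w$, $\epsilon$ and $\eta$, the algorithm of Thm. 1 finds a reweighting within $(1+\eta)\epsilon$ that has $O(k\eta^{-1}\log(2/\eta))$ nonzero entries.*

**Proof** Let $\gamma=(1+\eta/2)\epsilon/2$. If $d(\gamma)\ge1$, Lemma 4 gives $2\gamma(1-k/d(\gamma))\le\epsilon$, so $d(\gamma)\le3k/\eta$. Apply Thm. 1 with $\eta/2$, noting that $(2+\eta/2)\gamma\le(1+\eta)\epsilon$. □

An encoding of the unit $\ell_1$ ball *has error $\epsilon$* if any two vectors with the same code are within $p$-distance $2\epsilon$. This holds whenever some decoder, of any kind, recovers each vector to within $\epsilon$.

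**Corollary 2** *Suppose that the unit $\ell_1$ ball has an encoding with error $\epsilon>0$ that is either a map into $\{0,1\}^k$ or a continuous map into $\mathbb R^k$. Then every $w$ has a reweighting $u$ with $\|u\|_0\le Ck$ and $p(u-w)\le12\epsilon\|w\|_1$.*

**Proof** By Thm. 1 with $\eta=1$, it suffices to show that $d(4\epsilon)\le k$. Let $S$ be $4\epsilon$-independent.

In the first case, vectors supported on $S$ that share a code are within $\ell_1$ distance $\frac12$. So $2^k$ balls of radius $\frac12$ cover the unit $\ell_1$ ball of $\mathbb R^S$. Comparing volumes gives $|S|\le k$.

In the second case we argue as in [DHM89]. If $|S|>k$, the Borsuk–Ulam theorem gives $v\in\mathbb R^S$ with $\|v\|_1=1$ that has the same code as $-v$. Then $8\epsilon\le p(2v)\le2\epsilon$, which is false. □

For symmetric convex bodies $K$ and $K'$, Reis and Rothvoss [RR22] consider two quantities, both measured in the norm of $K'$. The first, $\mathrm{ac}_k$, is the worst error in approximating a point of $\mathrm{conv}(X)$, with $X\subseteq K$, by an unweighted average of $k$ points of $X$, repetitions allowed. The second is $\mathrm{vb}_k=\sup_{a_1,\dots,a_k\in K}\min_\pm\|\sum_j\pm a_j\|$. They prove that $\mathrm{ac}_k\le4\sum_{\ell\ge1}\mathrm{vb}_{2^\ell k}/(2^\ell k)$. The following improves on this when the terms of the series decay slowly.

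**Corollary 3** *For all symmetric convex bodies $K,K'$, we have $\mathrm{ac}_k\le C\,\mathrm{vb}_k/k$.*

**Proof** Write the target as a finite convex combination $\sum_jw_ja_j$, and let $p(v)=\|\sum_jv_ja_j\|$. Then $d(2\,\mathrm{vb}_k/k)<k$. Thm. 1 gives $u\in\Delta$ with $O(k)$ nonzero entries and error at most $6\,\mathrm{vb}_k/k$.

It remains to round $ku$ to a nonnegative integer vector with sum $k$. We do so bit by bit, following [LSV86]. After an arbitrarily small perturbation, the entries are dyadic. Suppose that they are multiples of $2^{-\ell}$, with $\ell\ge1$. An even number of them are odd multiples. Pair these, and move mass $2^{-\ell}$ within each pair. The half-differences $(a_j-a_{j'})/2$ lie in $K$, so we can choose the directions by balancing them in $O(1)$ groups of size at most $k$. This level costs $O(2^{-\ell}\mathrm{vb}_k)$. Sum over $\ell$ and divide by $k$. □

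## 5 Approximating the ℓ₁-rank of a training set

In this section $p=p_1$. Let $A$ be the matrix with rows $x_i/m$ and columns $a_1,\dots,a_n$, so that $p(v)=\|Av\|_1$. We write $A_S$ for the submatrix with columns in $S$.

**Definition 3** *A $(k,\gamma)$-decomposition consists of a subspace $E\subseteq\mathbb R^m$ of dimension at most $k$, a probability vector $\phi\in\mathbb R^m$, and a splitting $a_j=a_j^0+g_j+h_j$ of each column, such that $g_j$ vanishes where $\phi$ does and*
$$a^0_j\in E,\qquad\sum_{i:\phi_i>0}g_{ij}^2/\phi_i\le k\gamma^2,\qquad\|h_j\|_1\le\gamma.$$

The assumption $\|x_i\|_\infty\le1$ of [SS08] gives a decomposition with $g_j=a_j$, uniform $\phi$ and $k=\lceil1/\gamma^2\rceil$. Data of rank $k$ has one with $a_j^0=a_j$. We show that, up to constants, every bound on $d$ comes from a decomposition. This is a fixed-scale relative of Rosenthal's change of density theorem [Ros73]. We find the decomposition by locally maximizing a determinant, as in rank-revealing factorizations [GE96].

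Suppose that $A_S$ has independent columns, and let $r_i$ denote its rows. For weights $\omega$ that are positive on the nonzero rows, put $M_S(\omega)=\sum_{i:r_i\ne0}r_ir_i^\top/\omega_i$. The *Lewis weights* of $S$ (Lemma 8) satisfy
$$\omega_i^2=r_i^\top M_S(\omega)^{-1}r_i,\qquad\sum_i\omega_i=|S|.$$
Write $M_S$ for the matrix at these weights, and let $\Phi(S)=\det M_S$. Set $\Phi(\emptyset)=1$, and $\Phi(S)=0$ if the columns are dependent. Terms of the form $0/0$ are omitted from sums.

**Lemma 6** *Let $j\notin S$ and suppose that $S'=S\cup\{j\}$ has independent columns. Let $G=\Phi(S')/\Phi(S)$, and let $\omega$ be the Lewis weights of $S$. Then:*

- $(M_{S'}^{-1})_{jj}\le1/G$.
- *$a_j=a^0+g+h$, where $a^0$ is in the column span of $A_S$, $g$ vanishes where $\omega$ does, $\sum_ig_i^2/\omega_i\le4eG$, and $\|h\|_1^2\le3eG$.*

**Proof** Let $\omega'$ be the Lewis weights of $S'$. Choose $a^0$ in the column span of $A_S$ so that $b=a_j-a^0$ minimizes $\rho=\sum_ib_i^2/\omega'_i$. By the Schur complement formula,
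$$\Phi(S')=\rho\,\det M_S(\omega'),\qquad(M_{S'}^{-1})_{jj}=1/\rho. \tag{4}$$

For the nonzero rows $r_i$ of $A_S$, let $\tau_i=r_i^\top M_S(\omega')^{-1}r_i/\omega_i'$. These are diagonal entries of the projection onto the column span of the weighted matrix. They sum to $|S|$ and can only grow when a column is added, so $\tau_i\le\omega'_i$. By Lemma 9,
$$\ln\frac{\det M_S(\omega')}{\Phi(S)}\le\sum_i\tau_i\ln\frac{\omega_i}{\omega'_i}\le\sum_i\tau_i\ln\frac{\omega_i}{\tau_i}\le\sum_i(\omega_i-\tau_i)=0. \tag{5}$$
With Eq. (4), this gives $G\le\rho$ and the first claim.

Now apply Lemma 9 at $\omega$, and use $\sum_i(\omega'_i-\omega_i)=1$:
$$\ln\frac{\det M_S(\omega')}{\Phi(S)}\ge D-1,\qquad\text{where } D=\sum_i\Big(\omega'_i-\omega_i-\omega_i\ln\frac{\omega'_i}{\omega_i}\Big).$$
A term of $D$ with $\omega_i=0$ is read as $\omega'_i$. All terms are nonnegative, so $\rho\le eG$ by Eq. (4). Also $D\le1$ by Eq. (5).

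Let $I=\{i:\omega'_i>4\omega_i\}$. For $i\in I$, the $i$th term of $D$ is at least $(\frac34-\frac14\ln4)\,\omega'_i\ge\omega'_i/3$. Hence $\sum_{i\in I}\omega'_i\le3$. Let $h$ be the restriction of $b$ to $I$, and let $g=b-h$. By Cauchy–Schwarz, $\|h\|_1^2\le3\rho$. By the definition of $I$, $\sum_ig_i^2/\omega_i\le4\rho$. □

> INPUT: Examples $x_1,\dots,x_m$; scale $\gamma$
>
> INITIALIZE: $S=\emptyset$
>
> REPEAT until neither move applies:
> - Add $j\notin S$ if $\Phi(S\cup\{j\})/\Phi(S)>\gamma^2/11$.
> - Delete $j\in S$ if $\Phi(S)/\Phi(S\setminus\{j\})<\gamma^2/44$.
>
> OUTPUT: $k=|S|$

Figure 2: Estimating the $\ell_1$-rank for $p=p_1$.

**Theorem 3** *Let $p=p_1$ and $\gamma>0$. If a $(k,\gamma)$-decomposition exists, then $d(3\gamma)\le2k$. Conversely, the procedure in Fig. 2 runs in polynomial time and outputs an integer $k$ for which a $(k,\gamma)$-decomposition exists and*
$$\tfrac12\,d(3\gamma)\ \le\ k\ \le\ C\,(d(\gamma/2400)+1).$$

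**Proof** *A decomposition bounds $d$.* If $k=0$, every column has $\|a_j\|_1\le\gamma$, so $d(3\gamma)=0$. Otherwise take any set $J$ of $2k$ features. Let $\Pi$ be the orthogonal projection onto $\{v\in\mathbb R^J:\sum_jv_ja_j^0=0\}$, which has dimension at least $k$. Let $v$ be a standard Gaussian vector in this subspace. Then
$$\mathbb E\|v\|_1=\sqrt{2/\pi}\,\sum_j\sqrt{\Pi_{jj}}\ge\sqrt{2/\pi}\;k.$$
Let $\Gamma$ be the Gram matrix of the $g_j$, $j\in J$, in the inner product with weights $1/\phi_i$. By Cauchy–Schwarz,
$$\mathbb E\Big\|\sum_jv_jg_j\Big\|_1\le\sqrt{\mathrm{tr}(\Pi\Gamma)}\le\sqrt{\mathrm{tr}\,\Gamma}\le\sqrt2\,k\gamma.$$
So some nonzero $v$ in the subspace has $\|\sum_jv_jg_j\|_1\le\sqrt\pi\,\gamma\|v\|_1$. For this vector, $p(v)\le(\sqrt\pi+1)\gamma\|v\|_1<3\gamma\|v\|_1$. Thus $J$ is not $3\gamma$-independent.

*The output has a decomposition.* Let $S$ be the final set and $\omega$ its Lewis weights. Take $E$ to be the column span of $A_S$ and $\phi=\omega/k$, with $\phi$ arbitrary if $k=0$. Columns in $E$ need no splitting. Every other column has $G\le\gamma^2/11$. Since $4e<11$, Lemma 6 gives the required splitting.

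*The output is not too large.* Assume $k\ge1$ and write $M=M_S$. No deletion applies, so Lemma 6 gives $(M^{-1})_{jj}\le44/\gamma^2$ for all $j\in S$. For $\xi\in\mathbb R^S$, define the norm
$$\|\xi\|_*=p(M^{-1/2}\xi)=\sum_{i:\omega_i>0}\omega_i|\langle b_i,\xi\rangle|,\qquad\text{where } b_i=M^{-1/2}r_i/\omega_i.$$
The $b_i$ are unit vectors with $\sum_i\omega_ib_ib_i^\top=I$. Hence $\|\xi\|_*\le\sqrt k\,\|\xi\|_2$, and by Lemma 10 the unit ball of $\|\cdot\|_*$ has volume at most $2^k/k!$.

Let $\xi$ be uniform in $[-1,1]^S$ and $v=M^{-1/2}\xi$. Then $\|\xi\|_*\le k$, and $\mathbb E|v_j|\le\sqrt{(M^{-1})_{jj}/3}<4/\gamma$. So $\|v\|_1\le8k/\gamma$ on at least half of the cube.

Apply Thm. 1 at scale $\gamma/2400$ with $\eta=1$, and let $\ell=O(d(\gamma/2400)+1)$, $\ell\ge1$, be its sparsity bound. Each of these $v$ is within $p$-distance $k/100$ of an $\ell$-sparse vector supported on $S$. Thus each $\xi$ in that half of the cube is within $\|\cdot\|_*$-distance $k/100$ of a point of norm at most $1.01k$, lying in one of at most $2^k$ subspaces of dimension at most $\ell$.

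In each subspace, the ball of radius $1.01k$ has a $k/100$-net of size at most $203^\ell$. Half of the cube is therefore covered by $2^k\,203^\ell$ balls of radius $k/50$. Comparing volumes,
$$2^{k-1}\le2^k\,203^\ell\,\Big(\frac k{50}\Big)^k\frac{2^k}{k!}\le2^k\,203^\ell\,\Big(\frac e{25}\Big)^k.$$
So $9^k\le2\cdot203^\ell\le9^{3\ell}$, and $k\le3\ell$.

*Running time.* The quantity $\Phi(S)(22/\gamma^2)^{|S|}$ starts at 1 and at least doubles with every move. Let $X=\max_i\|x_i\|_\infty$. By Lemma 9, the Lewis weights minimize $\det M_S(\omega)$ among weights with sum $|S|$. Uniform weights and Hadamard's inequality then give $\Phi(S)\le X^{2|S|}$. There are thus at most $n\log_2(1+22X^2/\gamma^2)$ moves.

It suffices to know each $\Phi(S)$ within a factor $1.001$. The inequalities $4e<11$ and $44/3<16$ leave enough room, and each move still gains a factor $1.99$. Lemma 8 provides this accuracy in polynomial time. □

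## References

[ABCH97] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

[AGHM23] N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *TheoretiCS*, 2023.

[Bal91] K. Ball. Volume ratios and a reverse isoperimetric inequality. *J. London Math. Soc.*, 1991.

[Bru81] R. E. Bruck. On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces. *Israel J. Math.*, 1981.

[CGA26] Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces. arXiv:2612.28766, 2026.

[CP15] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[DHM89] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.

[DNTT18] D. Dadush, A. Nikolov, K. Talwar, and N. Tomczak-Jaegermann. Balancing vectors in any norm. In *FOCS*, 2018.

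[Elt83] J. Elton. Sign-embeddings of $\ell_1^n$. *Trans. Amer. Math. Soc.*, 1983.

[ES18] R. Eldan and M. Singh. Efficient algorithms for discrepancy minimization in convex sets. *Random Structures & Algorithms*, 2018.

[FKT15] D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *COLT*, 2015.

[GE96] M. Gu and S. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 1996.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[HR65] C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.*, 1965.

[Lew78] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

[Li24] Y. Li. A new analysis of empirical interpolation methods and Chebyshev greedy algorithms. arXiv:2401.13985, 2024.

[LS24] Y. Li and J. W. Siegel. Entropy-based convergence rates of greedy algorithms. *Math. Models Methods Appl. Sci.*, 2024.

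[LSV86] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.

[MV03] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 2003.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[Ros73] H. P. Rosenthal. On subspaces of $L^p$. *Ann. of Math.*, 1973.

[RR22] V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

[Sau72] N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 1972.

[SS08] S. Shalev-Shwartz and N. Srebro. Iterative loss minimization with $\ell_1$-norm constraint and guarantees on sparsity. Technical report, TTI-Chicago, 2008.

[VC71] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

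## A Classical Tools and Technical Lemmas

We use the minimax theorem for biaffine functions on products of compact convex sets. We use the Borsuk–Ulam theorem in the following form: an odd continuous map from the unit sphere of a norm on $\mathbb R^{k+1}$ to $\mathbb R^k$ has a zero.

A family $\mathcal S\subseteq\{\pm1\}^h$ *shatters* $J$ if its restrictions to $J$ include all sign patterns. The next statement combines the Sauer–Shelah lemma [Sau72] with the entropy bound for binomial sums.

**Lemma 7** *If $\mathcal S\subseteq\{\pm1\}^h$ shatters no set larger than $\kappa h$, where $\kappa\le\frac12$, then $|\mathcal S|\le\sum_{i\le\kappa h}\binom hi\le2^{H(\kappa)h}$. Here $H$ is the binary entropy, with $H(1/10)<0.47$ and $H(1/32)<0.21$.*

In the next lemma, existence is due to [Lew78] and the iteration to [CP15].

**Lemma 8** *If $A_S$ has independent columns, its Lewis weights exist, are unique, and vanish exactly on its zero rows. On the other rows, the iteration $\omega_i\leftarrow(r_i^\top M_S(\omega)^{-1}r_i)^{1/2}$ at least halves the largest error in $\ln\omega_i$.*

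**Lemma 9** *Let $A_S$ have independent columns, and let $\omega,\omega'$ be positive on its nonzero rows. Put $\tau_i=r_i^\top M_S(\omega)^{-1}r_i/\omega_i$. Then, summing over the nonzero rows,*
$$\ln\det M_S(\omega')\ge\ln\det M_S(\omega)-\sum_i\tau_i\ln(\omega'_i/\omega_i).$$

**Proof** By the Cauchy–Binet formula, $\det M_S(\omega)$ is a nonnegative combination of exponentials of linear functions of the variables $\ln\omega_i$. Its logarithm is therefore convex in these variables. Its partial derivatives are $-\tau_i$, so the claim is the tangent inequality. □

The following consequence of the Brascamp–Lieb inequality is due to Ball [Bal91].

**Lemma 10** *Let $b_i\in\mathbb R^k$ be unit vectors and let $\omega_i>0$ satisfy $\sum_i\omega_ib_ib_i^\top=I$. Then $\{\xi:\sum_i\omega_i|\langle b_i,\xi\rangle|\le1\}$ has volume at most $2^k/k!$.*

**Finite precision in Thm. 1.** Since $p(v)\le R\|v\|_1$, each program in Fig. 1 is a convex program with a Lipschitz objective over an explicit polytope. The ellipsoid method [GLS88] returns a feasible point with additive error $\zeta$ in time polynomial in $\log(1/\zeta)$ and the size of the program. We make two changes to the algorithm.

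In Step 1, accept a draw if the value found is at most $2\alpha\gamma+\zeta$. Lemma 2 still applies, and the total error grows by at most $20\zeta$.

In Step 2, replace $v$ by $0$ if its objective value is negative, so that the bound on $p(v)$ in Lemma 3 still holds. If $\sigma$ is not fitted, Eq. (2) shows that the slacks $z_j-|v_j|$ sum to at most $2\zeta$ over some set of more than $|V|/10$ indices. Hence one of $z\pm v$ has at least $|V|/20$ coordinates in $V$ with total mass at most $2\zeta$. Accept whenever this happens, and move that mass to the largest coordinate. This costs at most $4R\zeta$ and increases no tail.

The added error is at most $(20+4nR)\zeta$. Evaluating $p$ and storing the iterates to polynomially many bits contributes errors of the same order. Running the algorithm with $\eta/2$, and with $\zeta$ a small multiple of $\eta\gamma/(1+\gamma+nR)$, gives the guarantee of Thm. 1.
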